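# Sharp efficiency bounds for spatial ranks in infinite dimensional spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, the asymptotic efficiency of Wilcoxon ranks relative to the mean is never below 0.864, and that of normal scores is never below 1. We prove both bounds, with the same sharp constants, for estimating a shift between two samples in any smooth separable Banach space isometric to a subspace of $L_1$. This covers separable Hilbert spaces and $L_p$ spaces with $1<p\le 2$. Efficiency is measured by the expected norm of the error. The bounds hold for every nonatomic distribution whose sample mean satisfies the central limit theorem, without symmetry and without standardization of the data. The first concerns the usual spatial rank estimator, and the second a normal scores version of it. In $L_p$ spaces with $2<p<\infty$ and dimension at least three, the infimum of the efficiency of spatial ranks is zero. For the trace efficiency in Hilbert spaces, both bounds hold up to a factor $8/9$, and the constant 0.864 itself fails. Sharp bounds are also obtained for the spatial median under Gaussian and symmetric unimodal distributions.

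*Key words and phrases.* Asymptotic relative efficiency, Bahadur representation, Chernoff–Savage theorem, Hodges–Lehmann estimator, smooth Banach space, spatial distribution.

## 1. Introduction

Two theorems provide much of the case for univariate rank methods. The authors of [16] showed that the efficiency of the Wilcoxon test relative to the $t$-test is at least $108/125=0.864$, whatever the distribution. The authors of [8] showed that the corresponding bound for normal scores is 1. The same bounds apply to the associated estimators of shift (see [17]).

Multivariate rank methods have been compared with the mean mostly within special families of distributions. Coordinatewise estimators were studied in [2]. Efficiencies of the spatial median and of spatial rank procedures were computed for normal and $t$ distributions in [4], [7] and [22]. Lower bounds over elliptical distributions were obtained in [13] for tests based on Mahalanobis ranks. The authors of [10] proved such bounds for optimal transport ranks under elliptical and independent component models. The bounds in these two papers hold in each direction, but they need a finite dimension and a structural assumption on the distribution.

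The spatial distribution and its quantiles were developed for infinite dimensional Banach spaces in [5], and the associated Wilcoxon-type test was studied in [6]. The authors of [5] evaluated the efficiency of the spatial median numerically for several processes in Hilbert spaces. For fractional Brownian motions they found values between 0.718 and 0.923. They also explained why their linear representation is hard to extend beyond Hilbert spaces, using $l_4$ as an example (see [24] for later representations in Hilbert spaces). This work leaves open whether spatial methods carry any guarantee of efficiency, and how the answer depends on the norm. The question has to be posed for unstandardized data, since a covariance operator in infinite dimensions has no bounded inverse.

In this article, we answer it for all separable $L_p$ spaces with $1<p<\infty$. Compare estimators of shift by the expected norm of their error, and consider all nonatomic distributions satisfying the central limit theorem. In dimension at least three, finite or infinite, the infimum of the efficiency of spatial ranks relative to the mean is
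$$
\frac{108}{125}\quad\text{if } 1<p\le 2,\qquad\qquad 0\quad\text{if } 2<p<\infty .
$$
For $p\le2$, a normal scores estimator has efficiency 1 at Gaussian distributions, and efficiency greater than 1 at all the others.

In Section 2, we define the estimators in smooth subspaces of $L_1$. We prove a Bahadur-type representation, which needs neither a density nor a bounded Hessian. It identifies the influence function as an orthogonal projection of univariate influence functions. In Section 3, we derive the efficiency bounds from this fact and show their failure for $p>2$. We also treat the trace efficiency used in [5]. Section 4 deals with the spatial median. All proofs are in the Appendix.

## 2. Spatial ranks and the associated estimators in Banach spaces

Let $\mathcal X\neq\{0\}$ be a real separable Banach space. We suppose that it is smooth, so that the norm has a Gâteaux derivative $\mathrm{SGN}_x\in\mathcal X^*$ at each $x\ne0$. Put $\mathrm{SGN}_0=0$. For a random element $X$ with distribution $\mu$, the spatial distribution, or spatial rank, at $x$ is $S_x=E\{\mathrm{SGN}_{x-X}\}$.

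We observe two samples such that $X_1,\dots,X_m,Y_1-\Delta,\dots,Y_n-\Delta$ are i.i.d. with distribution $\mu$, where $\Delta\in\mathcal X$ is unknown. Put $N=m+n$ and $\kappa=mn/N$. Limits are taken as $N\to\infty$ with $m/N\to\lambda\in(0,1)$. The *spatial rank estimator*, also called the spatial Hodges–Lehmann estimator, minimizes
$$
h\mapsto\sum_{i=1}^m\sum_{j=1}^n\|Y_j-X_i-h\|. \tag{2.1}
$$
It is the estimator associated with the test in [6].

**Assumption (A).** The smooth separable Banach space $\mathcal X$ is linearly isometric to a subspace of some space $L_1(\Theta,\gamma)$.

This holds for Hilbert spaces and for $L_p$ spaces with $1<p\le2$. These embed through symmetric stable random variables (see [3]), so that for some $c>0$,
$$
\int e^{ix(\theta)}\,\gamma(d\theta)=\exp(-c\|x\|^p), \tag{2.2}
$$
with $p=2$ in the Hilbert case. The assumption also holds for their closed subspaces, such as Sobolev spaces, and for every smooth norm on the plane (see [14]).

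We identify $\mathcal X$ with its image in $L_1$. The one-sided derivatives of the norm at $x$ in the direction $h$ are $\int \operatorname{sign}(x)h\,d\gamma\pm\int_{\{x=0\}}|h|\,d\gamma$. By smoothness, all nonzero elements therefore have the same zero set, up to null sets. After deleting this set and changing the density if necessary, we may assume that $\gamma$ is a probability measure and that every $x\neq0$ is nonzero almost everywhere.

We may also assume that the $\sigma$-field is generated by an increasing sequence of finite $\sigma$-fields $\mathcal F_k$. We use the jointly measurable version
$$
x(\theta)=\lim_{k\to\infty}E_\gamma(x\mid\mathcal F_k)(\theta), \tag{2.3}
$$
with the value zero where there is no finite limit. By Fubini's theorem, for almost every $\theta$, the variable $X(\theta)$ is an almost sure limit of continuous linear functionals of $X$. In particular, it is normal if $X$ is Gaussian. Let $F_\theta$ be its distribution function and $\sigma(\theta)$ its standard deviation.

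**Assumption (B).** The distribution $\mu$ is nonatomic, $E\|X\|<\infty$ and $\int\sigma\,d\gamma<\infty$.

For integrable $X$, the last condition is necessary and sufficient for the sample mean to satisfy the central limit theorem in $\mathcal X$ (see [21], Chapters 9 and 10). It means $E\|X\|^2<\infty$ in a Hilbert space, and $\int_a^b\{\operatorname{Var}X(t)\}^{p/2}dt<\infty$ in $L_p[a,b]$. Since $\mu$ is nonatomic, two independent copies of $X$ almost surely differ at almost every $\theta$. Hence $F_\theta$ is continuous for almost every $\theta$.

By a *score function* we mean a differentiable $\varphi:(0,1)\to\mathbb R$ such that
$$
\varphi(1-u)=-\varphi(u),\qquad \int_0^1\varphi^2=1,\qquad \varphi'>0,\qquad 1/\varphi'\text{ is concave}.
$$
The Wilcoxon scores $\sqrt3(2u-1)$ and the normal scores $\Phi^{-1}(u)$ are examples. Let $a_k=\varphi(k/(N+1))$. The dispersion of $z\in\mathbb R^N$ introduced in [19] is $d(z)=\sum_ka_kz_{(k)}$, where $z_{(1)}\le\dots\le z_{(N)}$. It is a seminorm that vanishes on constant vectors. For $z_1,\dots,z_N\in\mathcal X$, define
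$$
D(z_1,\dots,z_N)=\int d\big(z_1(\theta),\dots,z_N(\theta)\big)\,\gamma(d\theta).
$$
This quantity depends on the norm alone, and not on the embedding. Indeed, $d$ is even and homogeneous, and an even measure on a sphere is determined by its cosine transform (see [25], Section 3.5). In a Hilbert space, $D$ is an average over Gaussian random projections. Earlier uses of such projections in two sample and functional problems include [1] and [9].

The *rank estimator* $\widehat\Delta$ is any measurable minimizer of
$$
h\mapsto D(X_1,\dots,X_m,Y_1-h,\dots,Y_n-h),
$$
where we allow the infimum to be missed by a nonrandom amount $\eta_N\to0$. For Wilcoxon scores, $D=\sqrt3(N+1)^{-1}\sum_{k<l}\|z_k-z_l\|$, and we recover (2.1).

### 2.1. Asymptotic properties of the rank estimators

For a continuous distribution function $F$ on $\mathbb R$, put
$$
w(F)=\int\varphi'(F(x))f(x)^2\,dx\in(0,\infty]
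$$
if $F$ has a density $f$, and $w(F)=\infty$ otherwise. If $F$ has variance $\sigma^2$, the univariate efficiency is $e(F)=\sigma^2w(F)^2$.

Let $s(\theta)=1/w(F_\theta)$ and $\bar s=\int s\,d\gamma$. Under Assumption (B), $\bar s$ is finite (see Fact A.1). Let $\mathcal H$ be the Hilbert space of functions $h$ on $\Theta$ that vanish on $\{s=0\}$ and satisfy
$$
|h|_w^2=\int_{\{s>0\}}\frac{h^2}{s}\,d\gamma<\infty .
$$
Denote its inner product by $\langle\cdot,\cdot\rangle_w$. We write $\|\cdot\|$ also for the norm of $L_1(\gamma)$. The Cauchy–Schwarz inequality gives
$$
\|h\|\le\bar s^{1/2}|h|_w . \tag{2.4}
$$
So $\mathcal X_w=\mathcal X\cap\mathcal H$ is a closed subspace of $\mathcal H$. Let $\Pi$ be the orthogonal projection onto it. Finally, define
$$
\xi_x(\theta)=s(\theta)\,\varphi\big(F_\theta(x(\theta))\big),
$$
which is the influence function of the univariate rank estimator at $\theta$. Then $\xi_X$ is a random element of $\mathcal H$ with mean zero and $E|\xi_X|_w^2=\bar s$.

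**Theorem 2.1.** *Suppose that Assumptions (A) and (B) hold. Then, for every score function,*
$$
\widehat\Delta-\Delta=\frac1n\sum_{j=1}^n\Pi\xi_{Y_j-\Delta}-\frac1m\sum_{i=1}^m\Pi\xi_{X_i}+R_N,\qquad \sqrt\kappa\,E\|R_N\|\to0 .
$$
*Consequently, $\sqrt\kappa(\widehat\Delta-\Delta)$ converges weakly in $\mathcal X$ to $Z=\Pi G$, where $G$ is a zero mean Gaussian element of $\mathcal H$ with the covariance of $\xi_X$. Further, $\sqrt\kappa\,E\|\widehat\Delta-\Delta\|\to E\|Z\|$.*

The quadratic form $|\cdot|_w^2$ takes the place of the Hessian. It may be unbounded on the unit ball of $\mathcal X$, and its domain $\mathcal X_w$ need not be dense. For this reason, the proof uses convex duality instead of a Taylor expansion in $\mathcal X$.

## 3. Asymptotic efficiency of the rank estimators

We define the efficiency of $\widehat\Delta$ relative to the difference of the sample means as
$$
\operatorname{eff}(\mu)=\lim_{N\to\infty}\left(\frac{E\|\overline Y-\overline X-\Delta\|}{E\|\widehat\Delta-\Delta\|}\right)^2, \tag{3.1}
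$$
where the value $\infty$ is allowed. It compares the sample sizes that the two estimators need for the same expected error. On the real line, it equals $e(F)$. The next theorem is our main result.

**Theorem 3.1.** *Suppose that Assumptions (A) and (B) hold. For every score function, the limit (3.1) exists and*
$$
\operatorname{eff}(\mu)\ \ge\ \left(\frac{\int\sigma\,d\gamma}{\int s\,d\gamma}\right)^2\ \ge\ \operatorname*{ess\,inf}_\theta e(F_\theta). \tag{3.2}
$$

*(a) For the spatial rank estimator, $\operatorname{eff}(\mu)\ge108/125$. This bound is attained in every space satisfying Assumption (A).*

*(b) For normal scores, $\operatorname{eff}(\mu)\ge1$. Equality holds if and only if almost every $F_\theta$ is normal, and then $\sqrt\kappa\,E\|\widehat\Delta-(\overline Y-\overline X)\|\to0$. In a Hilbert space or an $L_p$ space with $1<p\le2$, equality holds if and only if $\mu$ is Gaussian.*

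The theorem concerns the norm of the error, and it makes no assertion about individual linear functionals. It puts no restriction on the shape of the covariance, which may be arbitrarily ill conditioned. Our next result shows that the restriction on the space cannot be dropped.

**Theorem 3.2.** *Let $\mathcal X$ be a separable $L_p$ space of dimension at least three, where $2<p<\infty$, and let $\widehat\Delta$ minimize (2.1). For every $\varepsilon>0$, there is a nonatomic distribution with bounded support for which $\sqrt\kappa(\widehat\Delta-\Delta)$ is asymptotically Gaussian, but the upper limit of the expression in (3.1) is less than $\varepsilon$.*

### 3.1. Trace efficiency in Hilbert spaces

In a Hilbert space, the authors of [5] compared estimators through the traces of their asymptotic covariances. If $\Sigma$ is the covariance of $X$, this criterion is
$$
\operatorname{eff}_2(\mu)=\operatorname{trace}(\Sigma)/E\|Z\|^2 .
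$$
The univariate bounds nearly survive this change of loss.

**Theorem 3.3.** *Let $\mathcal X$ be a separable Hilbert space, and let $\mu$ be nonatomic with $E\|X\|^2<\infty$.*

*(a) For every score function, $\operatorname{eff}_2(\mu)\ge\frac89\operatorname*{ess\,inf}_\theta e(F_\theta)$. In particular, $\operatorname{eff}_2(\mu)\ge0.768$ for the spatial rank estimator, and $\operatorname{eff}_2(\mu)\ge8/9$ for normal scores.*

*(b) If $\dim\mathcal X\ge2$, there is such a $\mu$ for which the spatial rank estimator has $\operatorname{eff}_2(\mu)<108/125$.*

Thus, in dimension at least two, the infimum of the trace efficiency of spatial ranks lies in $[0.768,0.864)$. We have not determined its exact value.

## 4. Asymptotic efficiency of the sample spatial median

Consider now a single sample $X_1,\dots,X_n$ from $\mu$. Let $\widehat Q$ be a measurable minimizer of $\sum_i\|X_i-x\|$, again up to a nonrandom error tending to zero. Even on the real line, the median has no positive efficiency bound without a condition on the shape of the distribution. The classical bound for symmetric unimodal distributions is $1/3$ (see [16]).

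We call $\mu$ *symmetric unimodal* about $Q$ if every continuous linear functional of $X-Q$ is symmetric and unimodal about zero. This class contains all symmetric log-concave distributions and their mixtures with a common center. It includes the Gaussian and $t$ processes considered in [5]. We define $\operatorname{eff}$ and $\operatorname{eff}_2$ as before, now comparing $\widehat Q-Q$ with $\overline X-Q$.

**Theorem 4.1.** *Suppose that Assumptions (A) and (B) hold and that $\mu$ is symmetric unimodal about $Q$. Then $\sqrt n(\widehat Q-Q)$ is asymptotically Gaussian, and the following hold.*

*(a) $\operatorname{eff}(\mu)\ge1/3$.*

*(b) Let $X=Q+\zeta X_0$, where $X_0$ is a zero mean Gaussian element and $\zeta>0$ is an independent random variable. Then $\operatorname{eff}(\mu)$ is at least the efficiency of the univariate median at the distribution of $\zeta g$, where $g$ is an independent standard normal variable. In particular, $\operatorname{eff}(\mu)\ge2/\pi$ if $\mu$ is Gaussian.*

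*These bounds are attained. In a Hilbert space, $\operatorname{eff}_2(\mu)$ is at least $8/9$ times the respective bound. In the spaces of Theorem 3.2, no positive constant can replace $1/3$ in (a).*

## Appendix: The proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. In the univariate results, they may depend on $\varphi$ and on the sequence of sample sizes, but never on $F$.

The positivity and the concavity of $1/\varphi'$ give
$$
\varphi'(u)\le\varphi'(u_0)\left(\frac{u_0}{u}+\frac{1-u_0}{1-u}\right),\qquad u,u_0\in(0,1). \tag{A.1}
$$
By symmetry, we also have $\varphi'\ge\varphi'(1/2)$. Hence $|a_k|\le C\log N$ and $c/N\le a_{k+1}-a_k\le C$. Since $\varphi$ is monotone, $N^{-1}\sum a_k^2\to1$.

The first fact is due to the authors of [16] and [8]. We recall the proofs to show that no smoothness is needed. The argument for normal scores follows [11].

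**Fact A.1.** *Let $F$ be continuous with finite variance $\sigma^2$. Then $e(F)\ge108/125$ for Wilcoxon scores, with equality at the density $f_0(x)=\frac34(1-x^2)_+$. For normal scores, $e(F)\ge1$, with equality exactly when $F$ is normal. For every score function, $1/w(F)\le C\sigma$.*

*Proof.* We may assume that $w=w(F)<\infty$. If $F$ has mean zero and variance $1/5$, then
$$
\int f^2\ge2\int ff_0-\int f_0^2\ge\tfrac32\big(1-\tfrac15\big)-\tfrac35=\tfrac35 .
$$
By scaling, this gives the first assertion. It also gives the last one, since $\varphi'\ge\varphi'(1/2)$.

For normal scores, put $I(u)=1/\varphi'(u)=\int_u^1\Phi^{-1}$. By the Cauchy–Schwarz inequality and Fubini's theorem,
$$
1\le w\int I(F(x))\,dx=w\operatorname{Cov}\{X,\Phi^{-1}(F(X))\}\le w\sigma .
$$
Equality forces $X$ to be an affine function of the normal variable $\Phi^{-1}(F(X))$. Conversely, $w=1/\sigma$ for normal $F$. ∎

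In the next three results, $X_1,\dots,X_m,Y_1,\dots,Y_n$ are real and i.i.d. with a continuous distribution function $F$, and $w=w(F)$. Write $\delta=t/\sqrt\kappa$. Let $T(t)$ be $\kappa^{-1/2}$ times the sum of the scores $a_k$ received by the $Y_j-\delta$ when they are ranked together with the $X_i$. Put
$$
T=T(0),\qquad R(t)=T-T(t),\qquad T^0=\sqrt\kappa\Big\{\frac1n\sum_j\varphi(F(Y_j))-\frac1m\sum_i\varphi(F(X_i))\Big\}.
$$
The function $R$ is nondecreasing, and we take its right continuous version. Then
$$
\ell(t):=d(X,Y-\delta)-d(X,Y)=-Tt+\int_0^tR(u)\,du\ \ge\ -Tt . \tag{A.2}
$$
Let $\ell^*(v)=\sup_t\{vt-\ell(t)\}$ be the convex conjugate of $\ell$.

**Fact A.2.** *(i) ([27], Theorem 13.5) $E(T-T^0)^2\to0$.*

*(ii) ([12], Theorem 3.1) Let $r_1,\dots,r_N$ be the ranks of independent variables with continuous distribution functions. If $b_1\le\dots\le b_N$, then for any constants $c_i$,*
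$$
\operatorname{Var}\sum_ic_ib_{r_i}\le21\max_i(c_i-\bar c)^2\sum_k(b_k-\bar b)^2 .
$$

The joint distribution of $(T,T^0)$ does not depend on $F$. Also, $T^0$ has mean zero and variance one, and it is asymptotically standard normal. So $(T^0)^2$ and $T^2$ are uniformly integrable in $N$.

The next lemma is a form of the asymptotic linearity of rank statistics (see [20]). We need it for every continuous $F$, together with a bound that is uniform in $F$.

**Lemma A.3.** *For every $t\ne0$, we have $\operatorname{Var}R(t)\to0$, $ER(t)/t\to w$ and $ER(t)/t\le Cw$.*

*Proof.* By reflection, we may take $t>0$. Let $b(k)=a_{k+2}-a_{k+1}$ and
$$
K_{ij}=\#\{i':X_{i'}<X_i\}+\#\{j':Y_{j'}<Y_j\}.
$$
When $Y_j-\delta$ moves below $X_i$, its score drops by $b(K_{ij})$. Therefore,
$$
R(t)=\kappa^{-1/2}\sum_{i,j}1\{0<Y_j-X_i\le\delta\}\,b(K_{ij}). \tag{A.3}
$$
Let $K$ be the sum of independent $\mathrm{Bin}(m-1,u_1)$ and $\mathrm{Bin}(n-1,u_2)$ variables, and put $\beta_N(u_1,u_2)=N\,Eb(K)$. Then
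$$
\frac{ER(t)}t=\frac1\delta\iint_{0<y-x\le\delta}\beta_N(F(x),F(y))\,dF(x)\,dF(y). \tag{A.4}
$$
Since $K/N$ is exponentially concentrated and $b\le C$, we have $\beta_N(u_1,u_2)\to\varphi'(\lambda u_1+(1-\lambda)u_2)$ locally uniformly on $(0,1)^2$.

By (A.1),
$$
b(k)\le\varphi'(u_1)\Big(\frac{u_1}{k+1}+\frac{1-u_1}{N-1-k}\Big).
$$
Using $E\{1+\mathrm{Bin}(m-1,u)\}^{-1}\le1/(mu)$ for $u=u_1$ and $u=1-u_1$, we get $Eb(K)\le2\varphi'(u_1)/m$. Similarly, $Eb(K)\le2\varphi'(u_2)/n$. Thus,
$$
\beta_N(u_1,u_2)\le C\{\varphi'(u_1)\varphi'(u_2)\}^{1/2}.
$$

Suppose that $w<\infty$. Let $g=\varphi'(F)^{1/2}f$ on $\{0<F<1\}$, and $g=0$ elsewhere, so that $\int g^2=w$. The right side of (A.4) has the form
$$
\int_0^1\!\!\int\rho_N(x,r)\,g(x)\,g(x+\delta r)\,dx\,dr,
$$
where $0\le\rho_N\le C$, and $\rho_N(x,r)\to1$ if $0<F(x)<1$. It is at most $Cw$ by the Cauchy–Schwarz inequality. It tends to $w$ by the continuity of translations in $L_2$ and dominated convergence.

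Suppose next that $w=\infty$. For $\eta>0$, let $d\nu=\varphi'(F)^{1/2}1\{\eta\le F\le1-\eta\}\,dF$. Since $F$ is uniformly continuous, for all large $N$ the right side of (A.4) is at least
$$
\frac1{4\delta}(\nu\otimes\nu)\{|y-x|\le\delta\}\ \ge\ \frac14\int\Big(\frac{\nu(x,x+\delta]}\delta\Big)^2dx .
$$
If (A.4) had a finite lower limit $M$, weak compactness in $L_2$ would give $\nu$ a density with squared $L_2$ norm at most $4M$. Letting $\eta\to0$ would then give $w\le4M$, a contradiction.

It remains to bound the variance. Let $\chi:(0,1)\to[0,1]$ be Lipschitz, compactly supported, symmetric about $1/2$ and equal to 1 on $[\eta,1-\eta]$. Write $\varphi=\varphi_1+\varphi_2$, where $\varphi_1(u)=\int_{1/2}^u\chi\varphi'$, and split $R=R_1+R_2$ accordingly. Since $\varphi_2$ is nondecreasing, Fact A.2(ii) gives
$$
\limsup\operatorname{Var}R_2(t)\le C\int\varphi_2^2 .
$$
The right side tends to zero with $\eta$.

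For fixed $\eta$, the function $\varphi_1'$ is Lipschitz. So the increments $b_1(k)$ of its scores are $O(N^{-1})$, and $b_1(k+1)-b_1(k)=O(N^{-2})$. Replace one observation by an independent copy in (A.3). The sum defining $\sqrt\kappa R_1(t)$ changes by at most $C_\eta(M_1/N+M_2/N^2)$. Here $M_1$ is the number of counted pairs involving that observation or its copy, and $M_2$ is the number of other counted pairs. Both ratios are bounded, and their means are $O(q(\delta))$, where
$$
q(\delta)=P(0<Y_1-X_1\le\delta)\to0 .
$$
By the Efron–Stein inequality (see [26]), the variance is at most half the sum of the expected squared changes. Hence $\operatorname{Var}R_1(t)\le C_\eta\,q(\delta)\to0$. ∎

**Lemma A.4.** *(a) If $w<\infty$, then for every $t$, the quantity $E|\ell(t)+T^0t-wt^2/2|$ tends to zero and is at most $C(|t|+wt^2)$.*

*(b) Let $F$ have finite variance $\sigma^2$, let $s=1/w$, and let $|v|\le M$. Then*
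$$
E\big|\ell^*(v)-s(v+T^0)^2/2\big|
$$
*tends to zero and is at most $C_M\sigma$ for $N\ge N_M$. Neither $C_M$ nor $N_M$ depends on $F$ or $v$.*

*Proof.* If $w<\infty$, Lemma A.3 shows that $E|R(t)-wt|$ tends to zero and is at most $Cw|t|$. So (a) follows from (A.2) and Fact A.2(i). It also follows that $\ell(t)+Tt-wt^2/2\to0$ in probability, uniformly for $t$ in bounded sets.

For (b), note that the $n$ largest scores have sum at least $cN$. Since $d$ is a seminorm,
$$
\ell(t)\ge c\sqrt N|t|-2d(X,Y),\qquad E\,d(X,Y)^2\le CN^2\sigma^2 . \tag{A.5}
$$
The second bound follows from the Cauchy–Schwarz inequality after centering the observations. Hence, for $N\ge N_M$, the supremum defining $\ell^*(v)$ has a smallest maximizer $\hat t$. By (A.2) and (A.5),
$$
0\le\ell^*(v)\le\min\big\{2d(X,Y),\ (M+|T|)\,|\hat t|\big\}. \tag{A.6}
$$

We next bound the tails of $\hat t$. If $\hat t>t>0$, then $R(t)\le M+|T|$ by convexity. By (A.3), $R(t)\ge c\sqrt\kappa\,U$, where $U$ is the proportion of pairs with $0<Y_j-X_i\le\delta$.

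Let $\delta\le\sigma$. An interval of length $4\sigma$ has probability at least $3/4$, and it can be split into at most $5\sigma/\delta$ intervals of length at most $\delta$. Two independent observations fall in the same piece with probability at least $9\delta/(80\sigma)$. So $EU=q(\delta)\ge c\delta/\sigma$.

Further, $U$ is an average of means of $\min(m,n)$ independent Bernoulli variables (see [18], Section 5). The Chernoff bound therefore applies, and gives
$$
P\{U\le q(\delta)/2\}\le\exp\{-\min(m,n)q(\delta)/8\}.
$$
Treating negative $\hat t$ in the same way, we obtain
$$
P(|\hat t|>t)\le P(M+|T|\ge ct/\sigma)+2e^{-c\sqrt Nt/\sigma},\qquad0<t\le\sigma\sqrt\kappa . \tag{A.7}
$$

Let $B=\{|\hat t|>\sigma\sqrt\kappa\}$. Integrating (A.7) gives $E(\hat t^{\,2};B^c)\le C_M\sigma^2$. The variable $\sqrt\kappa T$ is a sum of $n$ draws without replacement from a population with mean zero and values bounded by $C\log N$. Hoeffding's inequality ([18], Theorems 2 and 4) and (A.7) thus give $P(B)\le C\exp(-cN/\log^2N)$ for $N\ge N_M$. By (A.5) and (A.6),
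$$
E\{\ell^*(v);B\}\le CN\sigma P(B)^{1/2}=o(1)\,\sigma .
$$
On $B^c$, use the second bound in (A.6), the Cauchy–Schwarz inequality and the uniform integrability of $T^2$. It follows that $\ell^*(v)$ is uniformly integrable in $N$, with mean at most $C_M\sigma$. The same is true of $s(v+T^0)^2$, since $s\le C\sigma$.

It is now enough to prove convergence in probability. If $w<\infty$, it follows from the tightness of $\hat t$ and $T$ and the locally uniform approximation of $\ell$ noted above. If $w=\infty$, Lemma A.3 gives $|R(t)|\to\infty$ in probability for each $t\ne0$. Then $\hat t\to0$ in probability, and so does $\ell^*(v)$ by (A.6). ∎

**Proof of Theorem 2.1.** We may take $\Delta=0$. Attach the subscript $\theta$ to the univariate quantities computed from the $X_i(\theta)$ and the $Y_j(\theta)$. The function $s$ is measurable, because $ER_\theta(1)\to1/s(\theta)$. Put
$$
L(h)=\int\ell_\theta(h(\theta))\,\gamma(d\theta),\qquad \hat h=\sqrt\kappa\,\widehat\Delta,\qquad z_N(\theta)=s(\theta)T^0_\theta .
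$$
Then $L(\hat h)\le\inf_{\mathcal X}L+\eta_N$, and we have to show that $E\|\hat h-\Pi z_N\|\to0$.

By the central limit theorem in Hilbert spaces, $z_N$ converges weakly to $G$ in $\mathcal H$. Since $E|z_N|_w^2=\bar s=E|G|_w^2$, the sequence $|z_N|_w^2$ is uniformly integrable.

We first bound the infimum from above. For fixed $h\in\mathcal X_w$, Lemma A.4(a) and dominated convergence give
$$
L(h)=-\langle z_N,h\rangle_w+\tfrac12|h|_w^2+o_P(1)=\tfrac12|h-\Pi z_N|_w^2-\tfrac12|\Pi z_N|_w^2+o_P(1).
$$
By tightness, $\Pi z_N$ can be approximated, with arbitrarily high probability, from a fixed finite subset of $\mathcal X_w$. Hence
$$
L(\hat h)\le-\tfrac12|\Pi z_N|_w^2+o_P(1). \tag{A.8}
$$

We now bound $L$ from below on the whole of $\mathcal X$. Let
$$
\mathcal X^\circ=\Big\{y\in L_\infty(\gamma):\int yh\,d\gamma=0\text{ for all }h\in\mathcal X\Big\}.
$$
Fix $y\in\mathcal X^\circ$ and $\rho>0$. For $h\in\mathcal X$, each $\theta$ and either sign,
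$$
\ell_\theta(h(\theta))\ge(y(\theta)\pm\rho)\,h(\theta)-\ell_\theta^*(y(\theta)\pm\rho).
$$
If $\ell_\theta^*$ is replaced by its approximation in Lemma A.4(b), the right side becomes
$$
yh\pm\rho(h-z_N-sy)-\tfrac12s(y+T^0_\theta)^2-\tfrac12s\rho^2 .
$$
At each $\theta$, choose the sign of $h-z_N-sy$, and integrate. This gives
$$
L(h)\ge\rho\|h-z_N-sy\|-\tfrac12|z_N+sy|_w^2-\tfrac12\rho^2\bar s-e_N\qquad\text{for all }h\in\mathcal X. \tag{A.9}
$$
Here $e_N$ is the integral of the sum of the absolute approximation errors for the two signs. It does not depend on $h$. Since $\int\sigma\,d\gamma<\infty$, Lemma A.4(b) and dominated convergence give $Ee_N\to0$.

For $h\in\mathcal H$, we have $\langle sy,h\rangle_w=\int yh\,d\gamma$. By the Hahn–Banach theorem, this vanishes for all $y\in\mathcal X^\circ$ exactly when $h\in\mathcal X_w$. Thus $\{sy:y\in\mathcal X^\circ\}$ is dense in the orthogonal complement of $\mathcal X_w$, which contains $\Pi z_N-z_N$.

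Fix $\alpha>0$. Choose a compact subset of $\mathcal H$ that contains each $z_N$ with probability at least $1-\alpha$, and let $M$ bound the norms of its elements. Given $\varepsilon>0$, there are finitely many $y_k\in\mathcal X^\circ$ such that, whenever $z_N$ lies in this set, $|z_N+sy_k-\Pi z_N|_w\le\varepsilon$ for some $k$. On this event, (2.4), (A.8) and (A.9) yield
$$
\|\hat h-\Pi z_N\|\le\bar s^{1/2}\varepsilon+\frac{M\varepsilon+\varepsilon^2/2}{\rho}+\frac{\rho\bar s}2+o_P(1).
$$
Choosing first $\rho$ and then $\varepsilon$ small, we see that $\|\hat h-\Pi z_N\|\to0$ in probability.

Finally, apply (A.9) with $y=0$ and $\rho=1$, and use $L(\hat h)\le L(0)+\eta_N=\eta_N$. We get
$$
\|\hat h\|\le\|z_N\|+\tfrac12|z_N|_w^2+\tfrac12\bar s+e_N+\eta_N .
$$
So $\|\hat h\|$ is uniformly integrable for large $N$, and the convergence holds in mean. The other assertions follow from (2.4). ∎

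**Proof of Theorem 3.1.** The univariate central limit theorem and dominated convergence give
$$
\sqrt\kappa\,E\|\overline Y-\overline X-\Delta\|\to\sqrt{2/\pi}\int\sigma\,d\gamma>0 .
$$
Together with Theorem 2.1, this shows that (3.1) exists. For almost every $\theta$, the variable $Z(\theta)$ is normal with mean zero. Let $\tau(\theta)$ be its standard deviation. Since $\Pi$ is an orthogonal projection,
$$
|\tau|_w^2=E|\Pi G|_w^2\le E|G|_w^2=\bar s .
$$
By (2.4), $E\|Z\|=\sqrt{2/\pi}\,\|\tau\|\le\sqrt{2/\pi}\,\bar s$. This proves the first inequality in (3.2). The second holds because $s=\sigma\,e(F_\theta)^{-1/2}$. The lower bounds in (a) and (b) now follow from Fact A.1.

Let $X=\zeta x_0$, where $x_0\ne0$ and $\zeta$ has a continuous distribution function $F$ with finite variance. Then $\xi_X=x_0\,\varphi(F(\zeta))/w(F)$ belongs to $\mathcal X_w$, and so $\operatorname{eff}(\mu)=e(F)$. The density $f_0$ gives equality in (a).

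Equality in (b) forces $s=\sigma$ almost everywhere, and then almost every $F_\theta$ is normal. Conversely, suppose that almost every $F_\theta$ is normal, as is the case for Gaussian $\mu$. Then $\xi_X=X-EX\in\mathcal X_w$. Theorem 2.1 gives $\sqrt\kappa\,E\|\widehat\Delta-(\overline Y-\overline X)\|\to0$, and hence equality.

In that case, $\widetilde X=EX+G$ is a Gaussian element of $\mathcal X$. The variables $\widetilde X(\theta)$ and $X(\theta)$ have the same normal distribution for almost every $\theta$. If (2.2) holds, integrating their characteristic functions over $\theta$ gives
$$
E\exp(-t\|X-x\|^p)=E\exp(-t\|\widetilde X-x\|^p),\qquad t>0,\ x\in\mathcal X .
$$
So the two distributions agree on all balls. Finite Borel measures on a separable Banach space are determined by their values on balls (see [23]). Therefore $\mu$ is Gaussian. ∎

**Proof of Theorem 3.2.** Take $\Delta=0$. Three unit vectors with disjoint supports span a copy of $l_p^3$ in $\mathcal X$, and Hölder's inequality gives a projection of norm one onto it. In this subspace, let
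$$
X=(U_1,U_2,\zeta U_3),
$$
where the $U_k$ are uniform on $[-1,1]$, $\zeta$ is Bernoulli with mean $\alpha>0$, and all four variables are independent.

For large $N$, the differences $Y_j-X_i$ are almost surely not collinear. Then (2.1) is strictly convex and has a unique minimizer. The projection does not increase (2.1), so the minimizer lies in $l_p^3$.

Let $W=Y_1-X_1$. Its first two coordinates have a bounded density, so that $E\|W\|^{-1}\le E\|(W_1,W_2,0)\|^{-1}<\infty$. The norm of $l_p^3$ is twice continuously differentiable away from zero, and its Hessian is homogeneous of degree $-1$. Let $A$ be the expected Hessian at $W$, and let $B$ be the covariance matrix of $S_X$. By invariance under sign changes, both matrices are diagonal. Moreover,
$$
A_{kk}=(p-1)E\left\{\frac{|W_k|^{p-2}}{\|W\|^{p-1}}\Big(1-\frac{|W_k|^p}{\|W\|^p}\Big)\right\}>0 .
$$

The remainder $r(z,h)=\|z-h\|-\|z\|+\mathrm{SGN}_z(h)$ satisfies $0\le r\le C\min(\|h\|,\|h\|^2/\|z\|)$. By dominated convergence,
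$$
\kappa\,Er(W,h/\sqrt\kappa)\to\tfrac12h^{\mathsf T}Ah,\qquad\kappa\,Er(W,h/\sqrt\kappa)^2\to0 .
$$
The variance of the two sample $U$-statistic with kernel $r$ is at most $Er^2/\min(m,n)$. Hence, for each $h$,
$$
\frac\kappa{mn}\sum_{i,j}\big(\|Y_j-X_i-h/\sqrt\kappa\|-\|Y_j-X_i\|\big)=\tfrac12h^{\mathsf T}Ah-V_N^{\mathsf T}h+o_P(1).
$$
Here $V_N=\sqrt\kappa(mn)^{-1}\sum_{i,j}\mathrm{SGN}_{Y_j-X_i}$ converges weakly to $N(0,B)$ (see [27], Theorem 12.6). For convex random functions on $\mathbb R^3$, such an expansion implies that the minimizer is $A^{-1}V_N+o_P(1)$ (see the Basic Corollary in [15]). Thus $\sqrt\kappa\,\widehat\Delta$ converges weakly to $N(0,A^{-1}BA^{-1})$.

Since $p>2$, and $W_3$ is independent of $(W_1,W_2)$,
$$
A_{33}\le(p-1)P(W_3\ne0)\,E\|(W_1,W_2,0)\|^{-1}\le C\alpha .
$$
If $x\in[-1,1]^3$ and $x_3\ge1/2$, the third coordinate of $S_x$ is at least $(1-\alpha)12^{1-p}-\alpha$. This set has probability $\alpha/4$, so $B_{33}\ge c\alpha$ for small $\alpha$. Therefore,
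$$
\liminf\sqrt\kappa\,E\|\widehat\Delta\|\ge\sqrt{2/\pi}\,B_{33}^{1/2}/A_{33}\ge c\,\alpha^{-1/2}.
$$
On the other hand, $\sqrt\kappa\,E\|\overline Y-\overline X\|\le3$. It remains to take $\alpha$ small. ∎

The next lemma will be used for the trace efficiency.

**Lemma A.5.** *Let $W=\sum_kc_kg_k^2$, where the $g_k$ are independent standard normal variables, $c_k\ge0$ and $0<\sum c_k<\infty$. For every positive square integrable variable $s$,*
$$
E(W/s)\,(Es^2)^{1/2}\ge\frac{\sqrt8}{3}\,(EW)^{1/2}\,EW^{1/2}.
$$

*Proof.* By homogeneity, assume that $EW=Es^2=1$. Let $\beta=4(7/15)^3$. The inequality of arithmetic and geometric means gives $W/s+\beta s^2\ge\frac75W^{2/3}$. So it suffices to prove that $EH(W)\ge\beta$, where
$$
H(x)=\tfrac75x^{2/3}-\tfrac{\sqrt8}3x^{1/2}.
$$
Write $x=z^6/8$. As a function of $x$, $H$ is convex where $z\le15/14$ and concave where $z\ge15/14$. Let $l$ be its tangent line at $x=1/8$. Then $l\le H$ on the first range, and so $\min(H,l)$ is concave on $[0,\infty)$. Jensen's inequality gives
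$$
EH(W)\ge E\min(H,l)(g_1^2)=EH(g_1^2)-E(H-l)_+(g_1^2).
$$

A calculation shows that
$$
60(H-l)=3-20z^3+21z^4-4z^6=(1-z)^2(3+6z+9z^2-8z^3-4z^4)=:P(z).
$$
The quartic factor equals 6 at $z=1$, decreases on $[1,\infty)$, and is negative at $5/4$. Hence
$$
\int_0^\infty3z^2P(z)_+\,dz\le\frac23+3\Big(\frac54\Big)^2\int_1^{5/4}6(z-1)^2\,dz<\frac56 .
$$
Substitute $|g_1|=z^3/\sqrt8$, and bound the density of $|g_1|$ by $\sqrt{2/\pi}$. This gives $E(H-l)_+(g_1^2)\le1/(144\sqrt\pi)$. Since $\Gamma(7/6)=0.92771\ldots$, we conclude that
$$
\sqrt\pi\,EH(W)\ge\tfrac75\,2^{2/3}\,\Gamma(7/6)-\tfrac43-\tfrac1{144}>0.721>\sqrt\pi\,\beta .\qquad∎
$$

**Proof of Theorem 3.3.** Take $x(\cdot)$ to be the Gaussian process on $(\Theta,\gamma)$ with mean zero and covariance $\int xy\,d\gamma=\langle x,y\rangle$. This embedding is a constant multiple of an isometry, and the constant affects neither the minimizers nor the efficiencies. In this proof, $\|\cdot\|$ is the Hilbert norm. We have $\int\sigma^2d\gamma=\operatorname{trace}(\Sigma)$.

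(a) Let $V=\Pi\xi_X$ and $v=E\|V\|^2=E\|Z\|^2$. We may assume that $v>0$. Let $K:\mathcal X\to\mathcal X_w$ be the adjoint of the inclusion map, so that $\langle Kx,h\rangle_w=\langle x,h\rangle$ for $h\in\mathcal X_w$. Put
$$
U=KV,\qquad W(\theta)=EU(\theta)^2,\qquad u=\int W\,d\gamma=E\|U\|^2 .
$$
Since $U\in\mathcal X_w$ and $E\xi_X(\theta)^2=s(\theta)^2$,
$$
v=E\langle U,V\rangle_w=E\langle U,\xi_X\rangle_w\le\int W^{1/2}\,d\gamma .
$$
In particular, $u>0$. Diagonalizing the second moment operator of $U$ shows that, under $\gamma$, $W$ has the form in Lemma A.5. So $W>0$ almost everywhere, and hence $s>0$ almost everywhere. Further,
$$
\int\frac Ws\,d\gamma=E|U|_w^2=E\langle V,U\rangle\le\sqrt{uv}.
$$
Lemma A.5 now gives $\sqrt{uv}\,(\int s^2d\gamma)^{1/2}\ge\frac{\sqrt8}3\sqrt u\,v$. Thus $v\le\frac98\int s^2d\gamma$, and (a) follows because $s^2=\sigma^2/e(F_\theta)$.

(b) Let $x_1,x_2$ be orthonormal, and put $g_k=x_k(\theta)$. Take
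$$
X=\zeta x_1+\tfrac12\varepsilon\eta\,x_2,
$$
where $\zeta$ has the density $f_0$ and $\eta$ is an independent symmetric sign. Let $b(t)=2\int_0^tf_0$ and $k=f_0*f_0$. For Wilcoxon scores,
$$
\frac1{s(\theta)}=\frac{\sqrt3}{|g_1|}\big\{k(0)+k(\varepsilon g_2/g_1)\big\},\qquad
\frac{\xi_X(\theta)}{s(\theta)}=\frac{\sqrt3}2\operatorname{sign}(g_1)\big\{b(\zeta)+b(\zeta+\varepsilon\eta g_2/g_1)\big\}.
$$
Since $\int|g_1|^{-1}d\gamma=\infty$, the space $\mathcal X_w$ is spanned by $x_1$. Under the probability measure proportional to $|g_1|\,d\gamma$, the ratio $r=g_2/g_1$ has the density $\frac12(1+r^2)^{-3/2}$. Writing $E_r$ for the corresponding expectation, we get
$$
\Pi\xi_X=\frac{b(\zeta)+E_rb(\zeta+\varepsilon r)}{2\{k(0)+E_rk(\varepsilon r)\}}\,x_1 .
$$

Let $\Lambda=\varepsilon^2\log(1/\varepsilon)$. As $M\to\infty$, we have $E_r(r^2;|r|\le M)=\log M+O(1)$ and $P(|r|>M)=O(M^{-2})$. So, for a bounded function $h$ with a Lipschitz derivative, $E_rh(t+\varepsilon r)-h(t)$ is $O(\Lambda)$ uniformly in $t$. It equals $\frac12h''(t)\Lambda+o(\Lambda)$ wherever $h''(t)$ exists. Apply this to $b$ and $k$, and use
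$$
Eb(\zeta)^2=\tfrac13,\quad Eb(\zeta)b''(\zeta)=-2\!\int\! f_0^3=-\tfrac{27}{35},\quad k(0)=\tfrac35,\quad k''(0)=-\!\int\! (f_0')^2=-\tfrac32 .
$$
It follows that
$$
E\|Z\|^2=\frac{25}{108}\Big\{1+\Big(\frac54-\frac{81}{70}\Big)\Lambda+o(\Lambda)\Big\}=\frac{25}{108}\Big\{1+\frac{13}{140}\Lambda+o(\Lambda)\Big\}.
$$
Since $\operatorname{trace}(\Sigma)=1/5+\varepsilon^2/4=1/5+o(\Lambda)$, we have $\operatorname{eff}_2(\mu)<108/125$ for small $\varepsilon$. ∎

**Proof of Theorem 4.1.** Take $Q=0$. Weak limits of symmetric unimodal distributions are symmetric unimodal. So, by (2.3), almost every $F_\theta$ is symmetric and concave on $[0,\infty)$. It is also continuous.

For such a distribution function $F$, redefine the univariate quantities by setting $\kappa=N=n$, $\delta=t/\sqrt n$ and
$$
\ell(t)=\sum_i(|X_i-\delta|-|X_i|),\qquad T=T^0=n^{-1/2}\sum_i\operatorname{sign}(X_i).
$$
Let $q(\delta)=F(\delta)-1/2$ and $w=\lim_{\delta\downarrow0}2q(\delta)/\delta\in(0,\infty]$. The representation of $\ell$ in (A.2) then holds with $R(t)=2\sqrt n\,U$ for $t>0$, where $U$ is the proportion of observations in $(0,\delta]$.

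By concavity, $ER(t)/t=2q(\delta)/\delta$ increases to $w$. Also, $\operatorname{Var}R(t)\le4q(\delta)\to0$. So Lemma A.3 holds. The other ingredients of Lemma A.4 hold as well:

- The bounds (A.5) hold with $\sum_i|X_i|$ in place of $d(X,Y)$.
- For $\delta\le\sigma$, concavity gives $q(\delta)\ge\delta q(2\sigma)/(2\sigma)\ge3\delta/(16\sigma)$.
- The exponential bounds for $U$ and $T$ are the usual binomial ones.
- If $w<\infty$, then $F$ has a density bounded by $w/2$. Its variance is at least that of the uniform distribution on $[-1/w,1/w]$. Hence $e(F)=\sigma^2w^2\ge1/3$, and $1/w\le\sqrt3\,\sigma$.

The proofs of Theorem 2.1, of (3.2) and of Theorem 3.3(a) therefore apply with $\xi_x(\theta)=s(\theta)\operatorname{sign}\{x(\theta)\}$. This gives the asymptotic Gaussianity and (a).

In case (b), almost every $F_\theta$ is the distribution of a positive multiple of $\zeta g$. So $e(F_\theta)$ equals the stated univariate efficiency, which is $2/\pi$ for constant $\zeta$. This proves (b), and the bounds on $\operatorname{eff}_2$ follow in both cases. As in the proof of Theorem 3.1, distributions on a line attain the bounds on $\operatorname{eff}$.

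Finally, the distribution in the proof of Theorem 3.2 is symmetric unimodal, being a mixture of two symmetric log-concave distributions. That proof applies to the exact sample spatial median, with $X$ in place of $W$ and $\mathrm{SGN}_X$ in place of $S_X$. Again $A_{33}\le C\alpha$ and $B_{33}\ge c\alpha$, so the upper limit of the squared ratio of risks is $O(\alpha)$. ∎
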